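# Learning Hierarchical Retrieval: The Face Rank and an Exponential Gap in Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In *hierarchical retrieval (HR)*, a query must retrieve all of its ancestors in a hierarchy. Low-dimensional dual encoders (DEs) that solve HR are known to exist, yet DEs trained with the in-batch softmax loss miss distant ancestors. We prove that this failure can occur at the global optimum of the loss, in dimensions exponentially larger than those of a perfect DE. We construct three-level hierarchies of $m$ documents that are solved with a large margin in dimension $O(\log m)$. On them, every near-minimizer of the loss has recall below 1% in all dimensions from $O(\log m)$ to $m^{\Omega(1)}$, however much the long-distance pairs are up-sampled. We also identify the parameter that governs training. For classes of hierarchies closed under disjoint union and adding a root, the required dimension is their *face rank*, up to an additive constant. For some planar hierarchies of treewidth 3, dimension 5 suffices for a perfect DE while training needs dimension $\Omega(m)$. Finally, on perfect trees we determine, up to constants, the temperature at which distant ancestors are lost.

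## 1 Introduction

A **Dual Encoder (DE)** maps queries and documents to vectors and ranks documents by inner product. Its memory and search costs grow with the embedding dimension, so one wants to know how small that dimension can be.

You et al. (2025) raised this question for **Hierarchical Retrieval (HR)**. Here the documents form a directed acyclic graph (DAG), and a query matches everything reachable from its own node. They asked whether DEs that solve HR exist, and whether they can be learned. They proved existence in dimension $O(s\log m)$, for $m$ documents and at most $s$ matches per query. Gokhale et al. (2026) reduced this to $3$ for rooted trees and to $O(t\log m)$ for treewidth $t$.

The evidence on learning is experimental. You et al. trained DEs with the in-batch softmax loss and found that recall falls as the distance from query to ancestor grows. They named this *lost-in-the-long-distance*. Up-sampling distant pairs did not cure it. Their findings leave a basic question.

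> *Q1: If a perfect Dual Encoder exists, does **minimizing the loss** produce a good one?*

We show that the answer is no, even with complete data, exact optimization, and exponentially more dimensions than the perfect DE uses.

**Why is learning harder than representing?** Retrieval only asks that matches score above non-matches. The softmax loss asks each match to have a prescribed score. With in-batch negatives, that score is low for a document that many queries match, such as a distant ancestor. Such an ancestor is retrieved only if the specific non-matches score far below the specific matches.

In low dimension, pushing these non-matches down disturbs the prescribed scores of the matches. The reward for pushing decays exponentially, while the cost keeps growing. The minimizer can therefore stop while the non-matches are still above the distant ancestors. This suggests a second question.

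> *Q2: Which property of a hierarchy determines the dimension needed for **training**?*

Our contributions are the following.

- **The dimension needed for training is the face rank.** We define this parameter and prove upper and lower bounds that match up to an additive constant. It is bounded for treewidth 2, and can be linear in $m$ for planar hierarchies of treewidth 3 (Section 3).
- **Minimizing the loss can lose almost all matches.** Our main theorem gives hierarchies that are solvable in dimension $O(\log m)$, on which all near-minimizers have arbitrarily small recall up to dimension $m^{\Omega(1)}$. Rebalancing does not help (Section 4).
- **On trees, the cause is the temperature.** For perfect trees, we locate the threshold at which minimizers lose the top ancestors while keeping the close ones. A classical one-coordinate correction restores the overall recall, both there and in the main theorem (Section 5).

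### 1.1 Related Work

**Capacity of dual encoders.** The least dimension of a perfect DE is essentially the sign-rank of the relevance matrix (Weller et al., 2025). It is at most $2s+1$ (Alon et al., 1985; see also Wang et al., 2026). Bangachev et al. (2026) bound the dimension needed for a near-optimal margin. They also observe that the minimizers of the sigmoid loss are the separating embeddings, whereas this description fails for the softmax loss. Their experiments show softmax training using many more dimensions. We know of no earlier proof of an unbounded gap between the two dimensions at the optimum of the loss.

**Expressiveness of the softmax.** Low rank limits the distributions that a softmax can represent (Yang et al., 2018; Zucchet et al., 2026). Thrampoulidis (2024) shows that the entropy bound is attained through equalities on the support and separation off it. The face rank is an approximate version of such conditions. An imperfect fit need not give a wrong ranking, and our lower bounds concern the ranking.

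**Popularity bias.** Without a dimension constraint, contrastive losses learn pointwise mutual information (Levy and Goldberg, 2014; van den Oord et al., 2018). This penalizes popular documents, and the logQ correction removes the penalty (Bengio and Senécal, 2008; Yi et al., 2019). The bias alone causes no errors in HR, since the unconstrained optimum sends all non-matches to $-\infty$. The failures we prove come from its interaction with a bound on the dimension or the norm.

## 2 Problem Setup

**Hierarchical Retrieval (HR).** A *hierarchy* $\mathcal G$ is a DAG on $m$ documents, $n$ of which also serve as queries. The set $S(q)$ of *matches* of a query $q$ consists of the documents reachable from $q$, including $q$. We write $\deg(x)$ for the number of queries that match $x$, and assume $\deg(x)\ge1$.

**Dual Encoders (DEs).** A DE of dimension $d$ is a score matrix $F(q,x)=\langle u_q,v_x\rangle$ with $u_q,v_x\in\mathbb R^d$. Unless stated otherwise the vectors are unconstrained, which absorbs the temperature. A query *retrieves* its $|S(q)|$ highest-scoring documents, with ties broken arbitrarily. The *recall* is the retrieved fraction of $S(q)$, averaged over $q$. A DE *solves HR* if every query scores all its matches strictly above all its non-matches.

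**The loss.** A training pair consists of a uniform query $q$ and a match drawn with probability $P(x\mid q)=\mu_qw_x$. Here $w_x>0$ is a document weight and $\mu_q$ normalizes. *Regular sampling* uses equal weights. Let $\nu(x)=\frac1n\sum_qP(x\mid q)$. On a training set with these frequencies, the loss in Equation (1) of You et al. is, up to an additive constant,

$$L(F)=\frac1n\sum_q\sum_{x\in S(q)}P(x\mid q)\Big[-F(q,x)+\ln\sum_y\nu(y)e^{F(q,y)}\Big].$$

Let $\eta_q(F)=\mathrm{KL}\big(P(\cdot\mid q)\,\|\,\hat P(\cdot\mid q)\big)$, where $\hat P(x\mid q)\propto\nu(x)e^{F(q,x)}$. The *excess loss* $\eta(F)=\frac1n\sum_q\eta_q(F)$ differs from $L(F)$ by a constant.

**Definition 2.1.** Let $\eta^*_d$ be the infimum of $\eta$ over DEs of dimension $d$. Such a DE is *$K$-optimal* if $\eta(F)\le K\eta_d^*$. *Training succeeds* in dimension $d$ if, for some $\delta>0$, every DE of dimension $d$ with $\eta(F)\le\eta_d^*+\delta$ solves HR.

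Whenever we use $K$-optimality, we will have $\eta_d^*>0$. For $K>1$ the notion then covers every minimizer and the tail of every minimizing sequence.

**Target scores.** The *target score* of a document is

$$b_x=\ln\frac{w_x}{\nu(x)}=\ln n-\ln\sum_{q:\,x\in S(q)}\mu_q.$$

If all $\mu_q=1$, then $b_x=\ln(n/\deg x)$. Define the *residual* $R$ by

$$F(q,x)=z_q+b_x+R(q,x),\tag{1}$$

where $z_q$ is chosen so that $\hat P(x\mid q)=\mu_qw_xe^{R(q,x)}$. Then $\operatorname{rank}R\le d+2$. Put $\varphi(t)=e^t-1-t\ge0$. Since $P$ and $\hat P$ both sum to one,

$$\eta_q(F)=\mu_q\sum_{x\in S(q)}w_x\,\varphi(R(q,x))+\mu_q\sum_{x\notin S(q)}w_x\,e^{R(q,x)}.\tag{2}$$

## 3 The Geometry of Trained Dual Encoders

By (2), a small loss requires residuals near $0$ on the matches and very negative elsewhere. This leads to the following parameter.

**Definition 3.1 (Face rank).** The *face rank* $\operatorname{fr}(\mathcal G)$ is the least $\rho$ such that, for every $\epsilon>0$, some matrix $M$ of rank at most $\rho$ satisfies

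$$|M(q,x)|\le\epsilon\quad\text{if }x\in S(q),\qquad M(q,x)\le-1\quad\text{if }x\notin S(q).$$

A perfect DE only has to cut off $S(q)$ by a hyperplane. Here $S(q)$ must lie arbitrarily close to that hyperplane, like the vertices of a face of a polytope.

Let $\mathcal G^N$ consist of $2N$ disjoint copies of $\mathcal G$ and two new root documents. Each root receives an edge from every node in its half of the copies.

**Theorem 3.2.** *Under regular sampling, the following hold for every hierarchy $\mathcal G$.*

- ***Case 1:*** *If $d\ge\operatorname{fr}(\mathcal G)+1$, then training succeeds on $\mathcal G$ in dimension $d$.*
- ***Case 2:*** *If $3\le d\le\operatorname{fr}(\mathcal G)-3$ and $N$ is large enough, then no DE of dimension $d$ for $\mathcal G^N$ with $\eta(F)\le\eta_d^*+1$ solves HR.*

This answers Q2 for any class closed under disjoint union and adding a root. If the largest face rank in the class is $\rho$, training succeeds on all members for $d\ge\rho+1$, and fails on some member for each $3\le d\le\rho-3$.

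Appendix B gives three bounds on the face rank. They show that training succeeds in dimension $3$ on rooted forests, in dimension $13$ for treewidth 2, and in dimension $2s+2$ whenever all $|S(q)|\le s$. The last bound has the right order even for very simple hierarchies.

**Theorem 3.3.** *For every $\epsilon\in(0,1)$ and $K\ge1$, there are $\theta>0$ and arbitrarily large planar hierarchies of treewidth at most 3 with the following properties.*

1. *A DE of dimension $5$ solves HR.*
2. *Under regular sampling and for $3\le d\le\theta m$, every $K$-optimal DE of dimension $d$ retrieves the most distant ancestor for at most an $\epsilon$ fraction of the queries.*

**Comparing Theorem 3.3 with prior work.** Gokhale et al. (2026) show that hierarchies of bounded treewidth have perfect DEs of dimension $O(\log m)$, while general DAGs may need dimension $\Omega(m)$. Theorem 3.3 shows that softmax training cannot realize this saving in general. For training, treewidth 3 is already as hard as an arbitrary DAG, up to a constant factor.

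## 4 An Exponential Gap for Learning Hierarchical Retrieval

Theorem 3.3 guarantees one lost ancestor for a typical query. To lose almost all matches, each query needs more hard non-matches than matches. Algorithm 1 arranges this. We write $|z|$ for the Hamming weight of $z$.

> **Algorithm 1.** A three-level hierarchy
>
> 1. **Input:** A multiple $r$ of $20$ and an integer $\lambda\ge1$.
> 2. Choose a linear code $\mathcal C\subseteq\mathbb F_2^r$ of codimension at most $0.45r$ such that
> $$s_1:=\sum_{z\in\mathcal C\setminus\{0\}}3^{r-|z|}\le4^r\,2^{-0.45r}.\tag{3}$$
> 3. For each $(j,c,a)\in\{0,1\}^\lambda\times\mathcal C\times[3]^r$, create one *query* and one *middle document* with this label.
> 4. Add an edge from query $(j,c,a)$ to middle document $(j,c',a')$ if $c\ne c'$ and $a_i=a'_i$ wherever $c_i\ne c'_i$.
> 5. For each value of the bit $j_1$, create $s_2=\lceil2.96^r\rceil$ *top documents*. Add edges to them from all middle documents with that bit.

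The code exists because (3) holds in expectation for the kernel of a uniformly random $0.45r\times r$ binary matrix. Each query has one match at distance 0, $s_1$ matches at distance 1, and $s_2$ matches at distance 2. Put $s=1+s_1+s_2$. The $3^r$ middle documents that share $j$ and $c$ with a query are its *decoys*. They are not matches.

A *rebalancing* draws the distances $0,1,2$ with positive probabilities $p_0,p_1,p_2$, where $p_2\ge p_1$, and then draws a uniform match at that distance. This includes regular sampling and its mixtures with the heavy-tail sampling of You et al.

**Theorem 4.1.** *For every $\epsilon\in(0,1)$ and $K\ge1$, there is $\theta>0$ such that Algorithm 1 yields arbitrarily large hierarchies with the following properties.*

1. *Unit vectors of dimension at most $4\log_2m$ solve HR with margin $\Omega(1/\log^2m)$.*
2. *For every rebalancing and every $d$ with*
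$$8\log_2m\le d\le m^\theta,$$
*every $K$-optimal DE of dimension $d$ has recall at most $\epsilon$. This holds even if each query may retrieve $s^{1.01}$ documents.*

The proof, in Appendix D, determines how far a minimizer pushes the decoys down. Hashing the codewords lowers all decoys by $g$, at a cost of order $p_1g/d$ on the matches. Taking $g=2r$ makes the decoys negligible in the loss, so $\eta_d^*=O(p_1r/d)$. A rank argument shows that no DE does essentially better. Hence a near-minimizer lowers most decoys by only $O(r)$. For $\lambda$ a large multiple of $r$, the target score of the top documents is lower still.

**Failure of rebalancing.** The target scores here are $b_x=\ln(n/\deg x)$ for all $p_0,p_1,p_2$. Up-sampling a level makes its documents more frequent as positives and as in-batch negatives by the same factor, and the two effects cancel.

## 5 Losing and Recovering Distant Ancestors

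### 5.1 *Lost-in-the-Long-Distance* on Trees

By Theorem 3.2, training succeeds on trees if the scores may grow without bound. We now consider *normalized* DEs, with $F(q,x)=\tau\langle u_q,v_x\rangle$ and $\|u_q\|,\|v_x\|\le1$. The scale $\tau$ is the inverse temperature.

Take the perfect $W$-ary tree with levels $1,\dots,H$ below the root, where $W\ge2$. As in the experiments of You et al., the root is omitted. Our queries are the $n=W^H$ leaves, and sampling is regular.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $H\ge C$, $d\ge C\ln n$ and $\tau\ge C\ln n$. Then some normalized DE of dimension $d$ and scale $\tau$ solves HR, and every minimizer of the loss among these DEs behaves as follows.*

1. *If $\tau\ge C\sqrt H\ln n$, it solves HR.*
2. *All but a $1/H$ fraction of the queries retrieve every ancestor within distance $\tau/(C\sqrt H\ln W)$.*
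3. *If $\tau\le\sqrt H\ln n/C$, all but a $2/H$ fraction of the queries retrieve no ancestor in the top $H/100$ levels.*

The threshold is therefore $\tau=\Theta(\sqrt H\log n)$. Below it, close ancestors are kept and the most distant ones are lost, however large the dimension is.

### 5.2 A One-Coordinate Remedy

The DEs in Theorems 4.1 and 5.1 still contain the information needed for retrieval. The logQ correction, applied after training, exposes it. The correction is classical, and we only record its guarantee for HR.

**Proposition 5.2.** *Under regular sampling, for every hierarchy and every DE $F$, the scores $F(q,x)+\ln\nu(x)$ have recall at least $1-\eta(F)/\ln2$.*

The correction takes one extra coordinate and uses only document frequencies. Under regular sampling, the proofs of Theorems 4.1 and 5.1 give $\eta(F)\to0$ as $r\to\infty$ and $H\to\infty$, respectively. So in Theorem 4.1 this coordinate raises the recall from at most $\epsilon$ to $1-o(1)$.

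## 6 Conclusion

The dimension needed to represent a hierarchy is governed by its sign-rank, while the dimension needed for in-batch softmax training is governed by the face rank. The gap can be exponential, and within it the minimizers can lose almost every match.

Our results concern the optimum of the full-batch loss, and we have not optimized the constants. We do not analyze the dynamics of the pretrain-finetune recipe of You et al. It also remains open whether an exponential gap persists when the logQ correction is used during training.

## Appendix A. Auxiliary Lemmas

We use $\varphi(-g)\le g$ for $g\ge0$, and

$$\varphi(t)\ge\frac{t^2}{2+|t|}\ge|t|-2.\tag{A.1}$$

For $t\ge0$, the first inequality follows from $\varphi(t)\ge t^2/2$. For $t=-y<0$, it is the standard bound $e^{-y}\ge(2-y)/(2+y)$.

**Lemma A.1.** *If $F(q,x)=b_x+R'(q,x)$ for any matrix $R'$, then $\eta_q(F)$ is at most the right side of (2) evaluated at $R'$.*

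*Proof.* We have $\eta_q=-\sum_{x\in S(q)}\mu_qw_xR'(q,x)+\ln\sum_x\mu_qw_xe^{R'(q,x)}$. Apply $\ln y\le y-1$. ∎

**Lemma A.2.** *Number the queries $1,\dots,n$, and assign each document $x$ an integer interval $I_x=[\alpha_x,\beta_x]$. There are matrices $J_t$ of rank at most 2 such that, as $t\to\infty$, $J_t(q,x)\to0$ for $q\in I_x$ and $J_t(q,x)\to-\infty$ otherwise.*

*Proof.* Take $J_t(q,x)=-e^{t(\alpha_x-q-1/2)}-e^{t(q-\beta_x-1/2)}$. ∎

The next lemma adapts the rank bound for perturbed identity matrices (see Alon, 2009).

**Lemma A.3.** *Let $M$ be a square matrix of rank at most $\rho$, and let $T>0$. At most $2\rho$ indices $i$ satisfy both*

$$\sum_{j\ne i}\varphi(M_{ij})\le T\qquad\text{and}\qquad M_{ii}\le-(T+2).$$

*Proof.* Let $I$ be the set of these indices. For $i\in I$ and $j\ne i$, (A.1) gives $|M_{ij}|\le T+2$. Using (A.1) again,

$$\sum_{j\ne i}M_{ij}^2\le(T+4)\sum_{j\ne i}\varphi(M_{ij})\le(T+2)^2\le M_{ii}^2.$$

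Restrict $M$ to $I\times I$ and divide each row by its diagonal entry. The resulting matrix $A$ has trace $|I|$ and $\|A\|_F^2\le2|I|$. The trace is at most the sum of the singular values, so $|I|^2\le\rho\|A\|_F^2\le2\rho|I|$. ∎

**Lemma A.4.** *For a fixed hierarchy and fixed weights, every DE with sufficiently small excess loss solves HR.*

*Proof.* By (2), as $\eta\to0$ the residual tends to $0$ on matches and to $-\infty$ on non-matches. The $b_x$ are fixed, so the claim follows from (1). ∎

Appendices C and D show that every DE of dimension $d$ with excess loss below a positive bound fails to solve HR. Lemma A.4 then gives $\eta_d^*>0$ in those settings, as claimed in Section 2.

## Appendix B. Proof of Theorem 3.2

**Case 1.** Take $M$ from Definition 3.1 and set $F=b+M/\sqrt\epsilon$, where $b$ is the matrix with entries $b_x$. Its rank is at most $\operatorname{fr}(\mathcal G)+1$. By Lemma A.1, $\eta(F)\to0$ as $\epsilon\to0$. Thus $\eta_d^*=0$, and Lemma A.4 applies.

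**Case 2.** Let $\mathcal G$ have $m_0$ documents. In $\mathcal G^N$ take $w_x=1$, so that $1/(m_0+1)\le\mu_q\le1$.

Number the queries copy by copy, one half after the other. Assign each root the interval of its half, and every other document the interval of its copy. Lemmas A.1 and A.2, applied to $b+J_t$, give $\eta_d^*\le m_0$ for all $N$ and all $d\ge3$.

Suppose that for infinitely many $N$, some DE of dimension $d$ with $\eta\le m_0+1$ solves HR on $\mathcal G^N$. Fix a copy in which the average of $\eta_q$ is at most $m_0+1$. By (2) and (A.1), every query in this copy and each of its matches, including its root, satisfy

$$|R(q,x)|\le B:=m_0(m_0+1)^2+2.$$

A root $y$ is matched by all queries of $N$ identical copies. Hence $b_x-b_y\ge\ln N$ for every non-root $x$. If $q$ and $x$ lie in the fixed copy and $x\notin S(q)$, then $x$ scores below the root of $q$. By (1), $R(q,x)\le B-\ln N$.

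Restrict $R$ to this copy and divide by $\ln N-B$. The resulting matrix has rank at most $d+2$ and satisfies Definition 3.1 with $\epsilon=B/(\ln N-B)\to0$. So $\operatorname{fr}(\mathcal G)\le d+2$, a contradiction. ∎

**Bounds on the face rank.**

- In a rooted forest with edges toward the roots, the queries below a document form an interval in depth-first order. Lemma A.2 gives $\operatorname{fr}\le2$.
- If all $|S(q)|\le s$, number the documents and take $M(q,x)=-\prod_{y\in S(q)}(x-y)^2$, following Alon et al. (1985). This gives $\operatorname{fr}\le2s+1$.
- A poset whose cover graph has treewidth at most 2 is an intersection of 12 linear orders (Seweryn, 2020). Let $\sigma_1,\dots,\sigma_{12}$ give the positions in such orders for the reachability poset. The matrices $-\sum_ie^{t(\sigma_i(q)-\sigma_i(x)-1/2)}$, with $t\to\infty$, give $\operatorname{fr}\le12$.

## Appendix C. Proof of Theorem 3.3

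Put $T=2K/\epsilon$ and $N=\lceil e^{2T+5}\rceil$, and let $k$ be large.

**The hierarchy.** We use a version of the poset of Kelly (1981). One copy has queries $q_1,\dots,q_k$, documents $x_1,\dots,x_k$, and two paths

$$y_1\to\dots\to y_{2k},\qquad y'_k\to\dots\to y'_1.$$

Add edges $q_i\to y_i$ and $q_i\to y'_i$ for $i\le k$, and $y_i\to x_{i+1}$ and $y'_{i+1}\to x_i$ for $i<k$. Then $q_i$ matches $x_j$ exactly when $i\ne j$. Take $2N$ copies and two roots, and add an edge from each $y_{2k}$ to the root of its half. We get $m=10Nk+2$. Each query has $s=3k+2$ matches, and its root is the most distant one.

Consider the pairs $\{y_i,y'_{i+1}\}$ for $0\le i\le k$, ignoring $y_0$ and $y'_{k+1}$. Apart from a pendant path, a copy is contained in a subdivision of the graph that joins consecutive pairs by a $K_{2,2}$. That graph has treewidth at most 3, with two consecutive pairs per bag. It is planar: place pair $i$ at $\pm2^i$, alternately on the two coordinate axes. The copies meet only at roots, which are cut vertices, so the whole hierarchy has both properties.

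Number the queries copy by copy, one half after the other. The queries that match a given document form at most two intervals. They are thus the positive set of a polynomial of degree at most 4 in the query number. This proves part 1.

**The loss.** In Lemma A.2, assign each $x_j$ its whole copy, and assign every other document the interval of queries that match it. Each query then has a single non-match whose entry does not tend to $-\infty$. Lemma A.1 gives $\eta_d^*\le1/s$ for $d\ge3$.

Let $F$ have dimension $d$ and $\eta(F)\le K/s$. Call $q$ *calibrated* if $\sum_{x\in S(q)}\varphi(R(q,x))\le T$. By (2) and Markov's inequality, all but an $\epsilon/2$ fraction of the queries are calibrated.

Apply Lemma A.3 to the matrix $(R(q_i,x_j))_{i,j}$ of each copy. At most $2(d+2)$ calibrated queries per copy have $R(q_i,x_i)\le-(T+2)$. For $d\le\theta m$ with $\theta=\epsilon/(100N)$, and $k$ large, this number is at most $\epsilon k/2$.

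Consider any other calibrated query $q_i$. By (A.1), its root has residual at most $T+2$, and its $s-1$ other matches have residual at least $-(T+2)$. So does $x_i$. Each of these $s$ documents has degree at most $k$, while the root has degree $Nk$. Their targets therefore exceed that of the root by at least $\ln N>2T+4$. By (1), all $s$ documents score strictly above the root. ∎

## Appendix D. Proof of Theorem 4.1

Set

$$\delta=\epsilon/10,\qquad T=25Kr/\delta^2,\qquad\lambda=1+\lceil(2T+4)/\ln2\rceil,$$

and let $r$ be large in terms of $K$ and $\epsilon$. There are $n=2^\lambda|\mathcal C|3^r$ queries and $m=2n+2s_2$ documents, so $\log m=O(Kr/\epsilon^2)$. We can therefore choose $\theta>0$, independent of $r$, with $m^\theta\le e^{r/1000}$.

The three levels have weights $p_0$, $p_1/s_1$ and $p_2/s_2$, and all $\mu_q=1$. A middle document $x$ has degree $s_1\le2.93^r$, and a top document $y$ has degree $n/2$. Hence

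$$b_x-b_y\ge(\lambda-1)\ln2\ge2T+4.\tag{D.1}$$

**Step 1: A perfect DE.** For $q=(j,c,a)$, let $\psi(q)$ concatenate the one-hot encodings of the bits $j_i$ and of the pairs $(c_i,a_i)$. Its dimension is $d_0=2\lambda+6r\le4\log_2m$. Any sum of functions of single bits $j_i$ and single pairs $(c_i,a_i)$ is linear in $\psi(q)$. This includes the constants.

Define a nonnegative integer $V(q,x)$ as follows.

- For a middle document $x=(j',c',a')$, let $V=|j-j'|+\#\{i:c_i\ne c'_i,\ a_i\ne a'_i\}$.
- For a query node $x$, let $V$ count the bits and pairs in which $q$ and $x$ differ.
- For a top document $x$, let $V=0$ if $x$ belongs to the bit $j_1$, and $V=1$ otherwise.

Each $V(\cdot,x)$ is linear in $\psi(q)$. Moreover, $V(q,x)=0$ exactly when $x$ is a match or a decoy of $q$.

Score the middle documents by $|c-c'|-\frac12-rV$ and all others by $\frac12-V$. Matches score at least $\frac12$ and non-matches at most $-\frac12$. The query vectors have norm at most $\sqrt{d_0}$, and the document vectors have norm $O(r\sqrt{d_0})$. Normalizing them proves part 1.

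**Step 2: An upper bound on the optimal loss.** Let $2d_0\le d\le e^{r/1000}$, and put $D=\lceil d/2\rceil\le d-d_0$. Every pair at distance 1 has $c\ne c'$. By averaging over random maps, there is $h:\mathcal C\to[D]$ such that $h(c)=h(c')$ for at most a $1/D$ fraction of these pairs. Define

$$R'(q,x)=-tV(q,x)-2r\cdot\mathbf 1[x\text{ is a middle document and }h(c)=h(c')].$$

The matrix $b+R'$ has rank at most $d_0+D\le d$, because $b_x-tV(q,x)$ is linear in $\psi(q)$. As $t\to\infty$, only the colliding matches and the decoys contribute to the bound of Lemma A.1. Since $(3/e^2)^r\le2^{-r}\le1/d$,

$$\eta_d^*\le p_1\Big(\frac{2r}{D}+\frac{3^re^{-2r}}{s_1}\Big)\le\frac{5p_1r}{d}.$$

From now on, let $F$ be any DE of dimension $d$ with $\eta(F)\le5Kp_1r/d$, and let $R$ be its residual. By (2) and $p_2\ge p_1$,

$$\mathbb E_{\text{distance }1}\,\varphi(R)\le\frac{5Kr}{d},\qquad\mathbb E_{\text{distance }2}\,\varphi(R)\le\frac{5Kr}{d},\tag{D.2}$$

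where each expectation is over a uniform matching pair at that distance.

**Step 3: A random submatrix.** We sample a square submatrix with decoys on its diagonal and typical matches off it. The construction follows the pattern of the set-pair systems of Bollobás (1965).

Let $k=\lceil4d/\delta\rceil\le5d/\delta$. Choose the following uniformly and independently:

- an index $j\in\{0,1\}^\lambda$ and a codeword $c^0\in\mathcal C$;
- a set $U\subseteq[r]$;
- symbols $\omega_i(0),\omega_i(1)\in[3]$ for each $i\in[r]$.

Let $\mathcal C_U$ be the subspace of codewords supported in $U$. The bound on the codimension gives $|\mathcal C_U|\ge2^{|U|-0.45r}$. Draw $c^1,\dots,c^k$ independently and uniformly from $c^0+\mathcal C_U$. Define queries and middle documents by

$$q_\ell=\big(j,\ c^\ell,\ (\omega_i(c_i^\ell))_{i\le r}\big),\qquad x_\ell=\big(j,\ c^\ell,\ (\omega_i(1-c_i^\ell))_{i\le r}\big).$$

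They have three properties.

*(i) Each $(q_\ell,x_\ell)$ is a uniform query-decoy pair.* Indeed, $c^\ell$ is uniform in $\mathcal C$, and the two ternary words use disjoint sets of the variables $\omega$.

*(ii) Codewords rarely coincide.* For $\ell\ne\ell'$, Hoeffding's inequality gives

$$\Pr[c^\ell=c^{\ell'}]=\mathbb E\,|\mathcal C_U|^{-1}\le\Pr[|U|<0.475r]+2^{-r/40}\le2e^{-r/800}.$$

*(iii) If $c^\ell\ne c^{\ell'}$, then $(q_\ell,x_{\ell'})$ is a pair at distance 1. For fixed $\ell\ne\ell'$, each pair at distance 1 occurs with probability at most $1/(ns_1)$.*

For the first claim, note that $c_i^\ell\ne c_i^{\ell'}$ means $c_i^\ell=1-c_i^{\ell'}$. So the two ternary words share their symbol at each such $i$. For the second claim, fix $z\in\mathcal C\setminus\{0\}$. By (3),

$$\Pr[c^\ell-c^{\ell'}=z]=\sum_{U\supseteq\operatorname{supp}z}\frac{2^{-r}}{|\mathcal C_U|}\le2^{-0.55r}\,2^{-|z|}\Big(\frac32\Big)^{r-|z|}=\frac{2^{0.45r}\,3^{r-|z|}}{4^r}\le\frac{3^{r-|z|}}{s_1}.$$

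Given this difference, $q_\ell$ is a uniform query, since $c^0$ is uniform and independent of the difference. Given $q_\ell$ as well, $x_{\ell'}$ is uniform among its $3^{r-|z|}$ matches with difference $z$. This proves (iii).

**Step 4: Most decoys stay high.** Let $M_{\ell\ell'}=R(q_\ell,x_{\ell'})$, a matrix of rank at most $d+2$. Fix a row $\ell$. By (ii), the probability that $c^\ell$ equals another $c^{\ell'}$ is at most $2ke^{-r/800}$. This is at most $\delta$ for large $r$, since $d\le e^{r/1000}$. By (iii) and (D.2),

$$\mathbb E\sum_{\ell':\,c^{\ell'}\ne c^\ell}\varphi(M_{\ell\ell'})\le k\cdot\frac{5Kr}{d}\le\delta T.$$

Markov's inequality now shows that $\sum_{\ell'\ne\ell}\varphi(M_{\ell\ell'})>T$ with probability at most $2\delta$.

By Lemma A.3, at most $2(d+2)\le\delta k$ rows have this sum at most $T$ together with $M_{\ell\ell}\le-(T+2)$. So the expected number of diagonal entries that are at most $-(T+2)$ does not exceed $3\delta k$. By (i), at most a $3\delta$ fraction of all query-decoy pairs have $R\le-(T+2)$.

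Applying Markov's inequality again, all but a $6\delta$ fraction of the queries have at least $3^r/2$ decoys with $R>-(T+2)$.

**Step 5: The top documents are lost.** By (A.1) and (D.2), the fraction of pairs at distance 2 with $R>T+2$ is at most $5Kr/(dT)\le\delta$. Combine this with Step 4, (1) and (D.1). For all but a $7\delta$ fraction of the pairs $(q,y)$ at distance 2, at least $3^r/2$ decoys score strictly above $y$.

We have $s_1\le2.93^r$ and $2.96^{1.01}<3$. So for large $r$,

$$\frac{1+s_1}{s}\le\delta\qquad\text{and}\qquad s^{1.01}\le\frac{3^r}{2}.$$

Even with $s^{1.01}$ retrieved documents, the recall is therefore at most $7\delta+\delta<\epsilon$. ∎

**Remark (normalized DEs).** Under regular sampling, taking $t=3\ln m$ in Step 2 adds at most $m^{-2}\le p_1/d$ to the excess loss. The resulting DE is normalized with scale $O(\log^2m)$. So the theorem with $K=2$ also covers the minimizers among normalized DEs of any larger scale.

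## Appendix E. Proof of Theorem 5.1

Write $x_i$ for the ancestor of $x$ at level $i$. We take $w_x=1/H$ and $\mu_q=1$, so a document at level $j$ has target $b_x=j\ln W$.

**A DE with small loss.** We use the tree codes of Schulman (1996). The nodes of a $W$-ary tree can be labeled with $O(W^2)$ symbols so that the following holds. If two nodes of the same level have their lowest common ancestor $k$ levels above them, then the labels on the two branches differ in at least $k/2$ of the $k$ positions.

Represent the symbols by unit vectors in dimension $O(\log W)$ with pairwise inner products at most $1/2$. Let $g(x)$ be the vector of the label of $x$. For $\Lambda>0$, put $\kappa_i=4\Lambda/(i+1)+8\ln W$ for $0\le i<H$. For $x$ at level $j$, define

$$R'(q,x)=-\sum_{i=1}^j\kappa_{j-i}\big(1-\langle g(q_i),g(x_i)\rangle\big).$$

This vanishes on matches. If the lowest common ancestor of $x$ and $q_j$ is $k\ge1$ levels above them, then

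$$R'(q,x)\le-\frac k4\Big(\frac{4\Lambda}k+8\ln W\Big)=-\Lambda-2k\ln W.$$

In particular, $R'$ solves HR. Each level has at most $W^k$ such documents for each $k$, and $\sum_{k\ge1}W^{-k}\le1$. Lemma A.1 gives $\eta(b+R')\le e^{-\Lambda}$.

Both $R'$ and $b+R'$ are linear in the query vector $(g(q_1),\dots,g(q_H),\sqrt H)$, which has dimension $O(\ln n)$ and norm $\sqrt{2H}$. Since $\|\kappa\|_1\le\sqrt H\|\kappa\|_2$, the document vectors have norm at most

$$2\|\kappa\|_2+\sqrt H\ln W=O(\Lambda+\sqrt H\ln W).$$

So both DEs are normalized at any scale of at least $C_1(\Lambda\sqrt H+\ln n)$, for an absolute constant $C_1$. Take $C\ge8C_1$ and $\Lambda=\tau/(2C_1\sqrt H)$. Then scale $\tau$ suffices, $\Lambda\ge\sqrt H\ln W$, and every minimizer has $\eta\le e^{-\Lambda}$.

**Parts 1 and 2.** Fix a minimizer, and call $q$ *calibrated* if $H\eta_q\le e^{-\Lambda/2}$. By Markov's inequality, the fraction of other queries is at most $He^{-\Lambda/2}\le1/H$ for large $H$.

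By (2) and (A.1), a calibrated query has $|R|\le1$ on its matches and $R\le-\Lambda/2$ elsewhere. Measure its scores relative to $z_q$. Every non-match scores at most $\ln n-\Lambda/2$, and the ancestor at distance $i$ scores at least $\ln n-i\ln W-1$. So all ancestors within distance $\Lambda/(4\ln W)$ score above every non-match. This proves part 2.

If $\tau\ge C\sqrt H\ln n$, then $\Lambda\ge4\ln n$, and this distance covers all ancestors. Every query is then calibrated, since $H\eta_q\le Hne^{-\Lambda}\le e^{-\Lambda/2}$. This proves part 1.

**Part 3.** Put $\delta=1/100$. Suppose a calibrated query $q$ retrieves an ancestor $y$ at level at most $\delta H$. Then $y$ scores at most $\delta\ln n+1$. For large $H$, each ancestor at a level greater than $3\delta H$ beats $y$ by at least $\delta\ln n$. There are at least $(1-3\delta)H$ such ancestors. Since $y$ is among the top $H$ documents, at most $3\delta H$ non-matches score strictly above it.

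Call level $j$ *clear* if $q_j$ beats each of its siblings by at least $\delta\ln n$. We have shown that at most $6\delta H$ levels are not clear. We bound the number of such queries by the perceptron argument (Novikoff, 1962).

Start with $\xi=0$. For $j=1,\dots,H$, guess the child $x$ of $q_{j-1}$ that maximizes $\langle\xi,v_x\rangle$, using a fixed rule for ties. If the guess is wrong and level $j$ is clear, add $v_{q_j}-v_x$ to $\xi$.

Each update increases $\langle\xi,u_q\rangle$ by at least $\gamma=\delta\ln n/\tau$. It increases $\|\xi\|^2$ by at most 4, because $\langle\xi,v_{q_j}-v_x\rangle\le0$. Hence there are at most $4/\gamma^2$ updates. For $\tau\le\sqrt H\ln n/C$ and $C\ge2000$, this is at most $\delta H$. In total, at most $0.07H$ guesses are wrong.

The leaf $q$ is determined by the levels of the wrong guesses, the correct child at each of them, and whether an update was made there. The binary entropy of $0.07$ is below $0.37$. So the number of such leaves is at most

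$$2^{0.37H}(2W)^{0.07H}\le W^{0.51H}\le n/H$$

for large $H$. Adding the uncalibrated queries proves part 3. ∎

## Appendix F. Proof of Proposition 5.2

With equal weights, (1) shows that $F(q,\cdot)+\ln\nu(\cdot)$ and $R(q,\cdot)$ give the same ranking. If $q$ misses $j$ matches, it retrieves $j$ non-matches. Pair each missed match $x$ with a distinct retrieved non-match $y$, so that $R(q,y)\ge R(q,x)$. Each pair contributes to (2) at least

$$\frac{1}{|S(q)|}\min_t\big(\varphi(t)+e^t\big)=\frac{\ln2}{|S(q)|}.$$

Thus $j/|S(q)|\le\eta_q/\ln2$. Averaging over $q$ completes the proof. ∎
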